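\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\Z{{\mathbb{Z}}}
\def\R{{\mathbb{R}}}
\def\B{{\mathcal{B}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Pontryagin principles with G\^ateaux criteria]{Difference equations which admit Pontryagin principles with G\^ateaux differentiable criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which difference equations the infinite-horizon weak Pontryagin principle holds for all convex sets of controls and all criteria which are only G\^ateaux differentiable. We consider autonomous real analytic vector fields, on connected domains, whose differential with respect to the state is invertible. For a scalar state, the principle holds exactly when the level sets of the field are flat. In higher dimension we assume that the differential with respect to the control is surjective at some point, or that some steady state has an indecomposable linearization. Then the principle holds exactly for the linear-fractional fields and, up to affine changes of variables, for a one-parameter family of power maps.
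\end{abstract}
\maketitle

\section{Introduction}
This paper determines, within a large class of difference equations, those for which the weak Pontryagin principle remains true when the criterion is only G\^ateaux differentiable. We begin with the problems.
\vskip2mm
Let $X \subset \R^n$ and $\Omega \subset \R^d$ be nonempty, open and connected. For each $t \in \N$ we are given $f_t : X \times \Omega \to X$, $\phi_t : X \times \Omega \to \R$ and a nonempty convex set $U_t \subset \Omega$. A {\it process} is a sequence $\underline{z}$ of points $z_t = (x_t,u_t) \in X \times \Omega$ such that
\begin{itemize}
\item[(De)] $x_{t+1} = f_t(x_t,u_t)$, $t \in \N$.
\end{itemize}
Given $\sigma \in X$, a process is {\it admissible} when $x_0 = \sigma$ and $u_t \in U_t$ for all $t$. One looks for an admissible process $\underline{\hat z}$ which is optimal in one of three senses.
\begin{itemize}
\item[$(P^1)$] It maximizes $\sum_{t=0}^{+\infty} \phi_t(z_t)$ among the admissible processes for which this series converges.
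\item[$(P^2)$] $\limsup_{h \to +\infty} \sum_{t=0}^h (\phi_t(\hat z_t) - \phi_t(z_t)) \geq 0$ for every admissible $\underline z$.
\item[$(P^3)$] $\liminf_{h \to +\infty} \sum_{t=0}^h (\phi_t(\hat z_t) - \phi_t(z_t)) \geq 0$ for every admissible $\underline z$.
\end{itemize}
We say that $\underline{\hat z}$ satisfies the {\it weak Pontryagin principle} when the following conditions hold for some $\lambda_0 \in \R$ and some sequence $(p_t)_{t \geq 1}$ in $\R^{n*}$.
\begin{itemize}
\item[(NN)] $(\lambda_0,p_1) \neq (0,0)$.
\item[(Si)] $\lambda_0 \geq 0$.
\item[(AE)] $p_t = p_{t+1} \circ D_1 f_t(\hat z_t) + \lambda_0 D_{G,1}\phi_t(\hat z_t)$ for $t \geq 1$.
\item[(WM)] $\langle p_{t+1} \circ D_2 f_t(\hat z_t) + \lambda_0 D_{G,2}\phi_t(\hat z_t), u - \hat u_t \rangle \leq 0$ for $t \geq 0$ and $u \in U_t$.
\end{itemize}
For polyhedral $U_t$, the Farkas lemma turns (WM) into the usual equality with multipliers.
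\vskip1mm
Using the multiplier rules of \cite{Bl}, Blot and Ngo \cite{BN} obtained weak principles with G\^ateaux differentiable data for the inequation $x_{t+1} \leq f_t(x_t,u_t)$. For the equation (De), their Theorem 4.8 keeps the Fr\'echet differentiability of $\phi_t$. The later principles for (De) that we know, such as those of \cite{AKV}, \cite{BB} and \cite{DH}, keep it too; the G\^ateaux differentials in \cite{DH} are those of the total payoff. There is a reason for this difference. A G\^ateaux differential only gives information along straight lines. An inequation leaves room to straighten a perturbation, and an equation in general does not. Which equations do?

\begin{definition}\label{defG}
A $C^1$ vector field $f : X \times \Omega \to X$ has {\it property} (G) when the following holds with $f_t = f$ for all $t$. For all $\sigma$, all convex sets $U_t$ and all functions $\phi_t$, every solution $\underline{\hat z}$ of $(P^1)$, $(P^2)$ or $(P^3)$ such that each $\phi_t$ is G\^ateaux differentiable at $\hat z_t$ satisfies the weak Pontryagin principle.

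It has {\it property} (G$_0$) when this is only required for common solutions of the three problems, for sets $U_t$ which are points or segments, and for functions $\phi_t$ which are continuous and G\^ateaux differentiable everywhere.
\end{definition}

The paper is arranged as follows. Section 2 fixes the notation and recalls two facts of linear algebra.

In Section 3 we show that the principle can fail for a polynomial field, even in a discounted problem without constraints (Example \ref{ex31}). Then, assuming that $D_1f_t$ is invertible along the optimal process, we prove it in three cases (Theorem \ref{th34}). These are the linear-fractional fields, the scalar fields with flat level sets, and the fields
\begin{equation}\label{eq11}
F_\gamma(x,u) := \Big( \Big(\frac{u}{x^n}\Big)^{\gamma}, \Big(\frac{x^1}{x^n}\Big)^{\gamma}, \dots, \Big(\frac{x^{n-1}}{x^n}\Big)^{\gamma} \Big), \qquad \gamma \neq 0,
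\end{equation}
where $u$ and the coordinates $x^1, \dots, x^n$ of $x$ are positive numbers.

In Section 4 we derive restrictions on the second differential of a field which has property (G$_0$).

In Section 5 we establish the main result: the above list is complete, up to affine changes of variables, among the real analytic fields with invertible $D_1f$ which satisfy a controllability assumption (Theorem \ref{th51}). The assumption is that $D_2 f$ is surjective at some point, or that the linearization at some steady state is indecomposable (Definition \ref{def24}). The second condition holds for generic linearizations, even with a scalar control, and it cannot be weakened to plain controllability. When $n = 1$ no such assumption is needed (Theorem \ref{th52}).

Characterizing the constraints for which a multiplier rule holds for all criteria is an idea of Gould and Tolle \cite{GT}; for static rules with little differentiability see also \cite{HR}. The geometric background is the fundamental theorem of projective geometry, its versions with few lines \cite{AS}, and the fact that a hexagonal $3$-web can be straightened in projectively inequivalent ways \cite{BlB}. We do not apply these results, because our lines are imposed by the dynamics and their directions vary with the point in an unknown way.

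\section{Notation and Recall}
The symbols $D$ and $D_G$ denote the Fr\'echet and the (linear) G\^ateaux differentials. The indices $1$ and $2$ refer to $x$ and to $u$. We write $a \wedge b$ for the exterior product, which vanishes exactly when $a$ and $b$ are linearly dependent; we then call them parallel. For a family of vectors $(a_i)$ and a set $I$ of indices, $a_I := \sum_{i \in I} a_i$.

A {\it circuit} is a nonempty finite family $(a_i)$ whose linear relations are exactly the multiples of the relation $\sum_i a_i = 0$. Its proper subfamilies are linearly independent. The next result is due to Whitney \cite{Wh}; see also \cite{Ox}, Chapter 4.

\begin{lemma}\label{lem21}
Let $\B \subset \R^n \setminus \{0\}$ be stable under multiplication by nonzero scalars. Write $a \sim b$ when some circuit in $\B$ contains a multiple of $a$ and a multiple of $b$. Then $\sim$ is an equivalence relation on $\B$, and the subspaces spanned by its classes form a direct sum.
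\end{lemma}

\begin{lemma}\label{lem22}
Let $A$ be an invertible $n \times n$ matrix, $b \in \R^n$, and $P$ a polynomial mapping on $\R^n$. If $P(A^k b) = 0$ for all large $k$, or for all large $-k$, then $P(A^k b) = 0$ for all $k \in \Z$.
\end{lemma}
\begin{proof}
The operator $P \mapsto P \circ A$ is invertible on the finite-dimensional space of polynomials of bounded degree. By the Cayley-Hamilton theorem, $(P(A^kb))_{k \in \Z}$ satisfies a linear recurrence whose first and last coefficients are nonzero.
\end{proof}

\begin{definition}\label{def23}
A field $f$ is {\it linear-fractional} when $f = P/\rho$, where $P : \R^{n+d} \to \R^n$ and $\rho : \R^{n+d} \to \R$ are affine and $\rho$ has no zero in $X \times \Omega$.

When $n \geq 2$, $f$ is a {\it power field} when $L(f(x,u)) = F_\gamma(L(x), l(u))$, where $\gamma \notin \{0,1\}$, $L$ is an affine bijection of $\R^n$ with $L(X) \subset (0,+\infty)^n$, and $l$ is a nonconstant affine function which is positive on $\Omega$.

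When $n = 1$, $f$ has {\it flat level sets} when, near each point $z$, the set $f^{-1}(f(z))$ coincides with an affine hyperplane.
\end{definition}

A power field is not linear-fractional, since it does not map all segments into lines. Let $e_1, \dots, e_n$ be the canonical basis and $e_0 := -(e_1 + \dots + e_n)$. Let $C$ be the matrix such that $Ce_i = e_{i+1}$, with indices modulo $n+1$. In the variables $\xi^i = \log x^i$ and $\chi = \log u$, the field $F_\gamma$ reads
\begin{equation}\label{eq21}
(\xi,\chi) \mapsto \gamma C(\xi + \chi e_0).
\end{equation}

A {\it steady state} is a point $\bar z = (\bar x,\bar u)$ such that $f(\bar z) = \bar x$. Its {\it linearization} is the pair $(A,B) := (D_1f(\bar z), D_2f(\bar z))$.

\begin{definition}\label{def24}
Let $n \geq 2$, let $A$ be invertible, and set
$$\B := \{ A^k B w : k \in \Z,\ w \in \R^d \} \setminus \{0\}.$$
The pair $(A,B)$ is {\it indecomposable} when there is no splitting $\R^n = E \oplus E'$ into nonzero subspaces such that $\B \subset E \cup E'$.
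\end{definition}

By Lemma \ref{lem21}, this means that $\B$ spans $\R^n$ and forms a single class. In that case the vectors $A^kBw$ with $k \geq k_0$ span $\R^n$ for every $k_0$, and so do those with $k \leq k_0$ (Lemma \ref{lem22}). Choosing vectors one at a time, we obtain
\begin{equation}\label{eq22}
\begin{array}{l}
\text{a basis } (A^{k_i}Bw_i)_{1 \leq i \leq n} \text{ with distinct positive } k_i,\\
\text{and another one with distinct negative } k_i.
\end{array}
\end{equation}

\begin{remark}
If $(A^m,B)$ is controllable for $m = 1, \dots, n$, then $(A,B)$ is indecomposable. Indeed, $A$ permutes the spans of the classes, of which there are at most $n$. One of them contains ${\rm Im}\, B$. It is invariant under some $A^m$ with $m \leq n$, so it is $\R^n$. By the Hautus test, this applies when $(A,B)$ is controllable and no quotient of two distinct eigenvalues of $A$ is a root of unity of order at most $n$.
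\end{remark}

Let $\underline{\hat z}$ be a process. Set $A_t := D_1f_t(\hat z_t)$ and $B_t := D_2f_t(\hat z_t)$, and suppose that $A_t$ is invertible for $t \geq 1$. Set $\Phi_0 := {\rm Id}$ and $\Phi_t := A_t \cdots A_1$. A {\it variation} is a finitely supported sequence $\zeta_t = (v_t,w_t)$ such that $v_0 = 0$ and $v_{t+1} = A_tv_t + B_tw_t$. A finitely supported sequence $(w_t)$ generates a variation if and only if
$$\sum_t b_t = 0, \qquad \text{where } b_t := \Phi_t^{-1}B_tw_t.$$
We call a variation
\begin{itemize}
\item {\it feasible} when $w_t \in \R_+(U_t - \hat u_t)$ for all $t$;
\item {\it elementary} when the $b_t$, taken over the dates where $w_t \neq 0$, form a circuit;
\item {\it straight} when there are functions $r_t(s) = s + o(s)$ such that $(\hat z_t + r_t(s)\zeta_t)_{t \in \N}$ is a process for all small $s > 0$.
\end{itemize}
When $(\lambda_0,(p_t))$ satisfies (AE), a summation by parts gives, for every variation,
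\begin{equation}\label{eq23}
\lambda_0 \sum_t D_G\phi_t(\hat z_t)\zeta_t = \sum_t \big(p_{t+1}B_t + \lambda_0 D_{G,2}\phi_t(\hat z_t)\big) w_t.
\end{equation}

We use the reduction to finite horizon of \cite{BCh} in the following form, which is immediate from the definitions. If $\underline{\hat z}$ solves one of the problems $(P^j)$, and $\underline z$ is admissible and differs from it at finitely many dates, then $\sum_t (\phi_t(z_t) - \phi_t(\hat z_t)) \leq 0$.

\section{Weak Pontryagin principles with G\^ateaux differentiable criteria}
We first show that some restriction on the vector field is necessary.

\begin{example}\label{ex31}
Let $x = (\xi,\eta) \in \R^2$, $U_t = \R$, $\sigma = 0$ and $f(x,u) = (\eta + u, \xi + u^2)$. Let $\Gamma := \{ (\xi,\xi^2) : \xi \neq 0 \}$ and $\phi_t(x,u) := 2^{-t}(\sin u - 4 \cdot {\bf 1}_\Gamma(x))$. If the first nonzero control occurs at date $t$, then $x_{t+1} \in \Gamma$, and the payoff is at most $2^{1-t} - 4 \cdot 2^{-t-1} = 0$. So the zero process is optimal.

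The G\^ateaux differential of ${\bf 1}_\Gamma$ at $0$ is zero. Hence (AE) says that $p_t$ is $p_{t+1}$ with its two coordinates exchanged, and (WM) says that $p_{t+1}e_1 = -2^{-t}\lambda_0$. These relations force $\lambda_0 = 0$ and $p_1 = 0$.
\end{example}

\begin{lemma}\label{lem32}
Let $\underline{\hat z}$ solve one of the problems $(P^j)$. Suppose that the $f_t$ are $C^1$, that $A_t$ is invertible for $t \geq 1$, and that each $\phi_t$ is G\^ateaux differentiable at $\hat z_t$. If every feasible variation is a finite sum of straight feasible variations, then $\underline{\hat z}$ satisfies the weak Pontryagin principle.
\end{lemma}
\begin{proof}
For a straight feasible variation, the process $(\hat z_t + r_t(s)\zeta_t)$ is admissible for small $s > 0$, because the $U_t$ are convex. It changes the payoff by $s \sum_t D_G\phi_t(\hat z_t)\zeta_t + o(s)$. Hence $\sum_t D_G\phi_t(\hat z_t)\zeta_t \leq 0$, and by addition this holds for every feasible variation.

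Let $(\pi_t)_{t \geq 1}$ be the solution of (AE) with $\lambda_0 = 1$ and $\pi_1 = 0$. The vectors
$$\sum_t \big( (\pi_{t+1}B_t + D_{G,2}\phi_t(\hat z_t))w_t,\ \Phi_t^{-1}B_tw_t \big),$$
where $(w_t)$ is finitely supported and $w_t \in \R_+(U_t - \hat u_t)$, form a convex cone in $\R \times \R^n$. By (\ref{eq23}) this cone does not meet $(0,+\infty) \times \{0\}$. By separation there is a nonzero linear form $(\lambda_0,p_1)$, with $\lambda_0 \geq 0$, which is nonpositive on the cone. The sequence $p_{t+1} := \lambda_0\pi_{t+1} + p_1\Phi_t^{-1}$ satisfies (AE). Taking a single nonzero $w_t$ gives (WM).
\end{proof}

The next lemma is the decomposition into elementary vectors of \cite{Ro}.

\begin{lemma}\label{lem33}
Every feasible variation is a finite sum of elementary feasible variations.
\end{lemma}
\begin{proof}
Let $J := \{ t : w_t \neq 0 \}$. The vector $(1,\dots,1)$ is a sum of generators of extreme rays of the pointed polyhedral cone $\{ \theta \in \R_+^J : \sum_t \theta_tb_t = 0 \}$. Let $\theta$ be such a generator. If $\theta'$ is a relation between the $b_t$ whose support lies in that of $\theta$, then $\theta \pm \varepsilon\theta'$ belongs to the cone for small $\varepsilon$, so $\theta'$ is a multiple of $\theta$. Thus $(\theta_tw_t)$ generates an elementary feasible variation.
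\end{proof}

\begin{theorem}\label{th34}
Let $\underline{\hat z}$ solve $(P^j)$, where $j \in \{1,2,3\}$ and the sets $U_t$ are convex. Consider the following conditions.
\begin{itemize}
\item[(i)] Each $\phi_t$ is G\^ateaux differentiable at $\hat z_t$.
\item[(ii)] Each $f_t$ is $C^1$, and $D_1f_t(\hat z_t)$ is invertible.
\item[(iii)] Each $f_t$ is linear-fractional.
\item[(iv)] $n = 1$ and each $f_t$ has flat level sets.
\item[(v)] $n \geq 2$ and all the $f_t$ are equal to the same power field.
\end{itemize}
Under (i), (ii) and one of (iii), (iv), (v), there are $\lambda_0$ and $(p_t)_{t \geq 1}$ which satisfy (NN), (Si), (AE) and (WM).
\end{theorem}
\begin{proof}
By Lemmas \ref{lem32} and \ref{lem33}, it suffices to show that every elementary variation is straight.
\vskip1mm
Under (iii), write $f_t = P_t/\rho_t$ and $\alpha_t := D\rho_t\,\zeta_t/\rho_t(\hat z_t)$. Then
$$f_t(\hat z_t + r\zeta_t) = \hat x_{t+1} + \frac{r}{1 + \alpha_t r}\, v_{t+1},$$
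and we take $r_0 := s$ and $r_{t+1} := r_t/(1 + \alpha_tr_t)$.
\vskip1mm
Under (iv), $f_t(\hat z_t + r\zeta) = \hat x_{t+1}$ for small $r$ whenever $Df_t(\hat z_t)\zeta = 0$. A circuit in $\R$ has one or two members. With one member, the variation is supported at one date, where it lies in $\ker Df_t(\hat z_t)$, so it is straight. With two members, at dates $t_0 < t_1$, we have $v_t \neq 0$ for $t_0 < t \leq t_1$. We set $r_{t_0} := s$, and we define $r_{t+1} = s + o(s)$ for $t_0 \leq t < t_1$ by the scalar equation $f_t(\hat z_t + r_t\zeta_t) = \hat x_{t+1} + r_{t+1}v_{t+1}$. Since $\zeta_{t_1} \in \ker Df_{t_1}(\hat z_{t_1})$, the state at date $t_1 + 1$ is $\hat x_{t_1+1}$.
\vskip1mm
Under (v), we may suppose that $L$ is the identity. Set $\dot\xi^i_t := v^i_t/\hat x^i_t$ and $\dot\chi_t := Dl\,w_t/l(\hat u_t)$. By (\ref{eq21}), $\dot\xi_{t+1} = \gamma C(\dot\xi_t + \dot\chi_te_0)$. Fix a date $T$ and set $\beta_t := \dot\chi_t(\gamma C)^{T-t}e_0$. Then
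$$\dot\xi_T = \sum_{t < T}\beta_t, \qquad \dot\chi_Te_0 = \beta_T.$$
The $\beta_t$ are the images of the $b_t$ under one isomorphism, so those with $w_t \neq 0$ form a circuit. A circuit made of multiples of $e_0, \dots, e_n$ is $(0)$, or $(\mu e_i,-\mu e_i)$, or a permutation of $(\mu e_0, \dots, \mu e_n)$.

If $\dot\chi_T \neq 0$, it follows that $\dot\xi_T = \dot\chi_Te_I$ with $0 \notin I$; for a circuit of the second type, $I$ is empty or is $\{1,\dots,n\}$. If $\dot\chi_T = 0$, then $\dot\xi_T$ is a multiple of some $e_I$, and we may assume that $0 \notin I$ by passing to the complement. In all cases there is $\mu_T \neq 0$ such that each of the numbers $\dot\xi^1_T, \dots, \dot\xi^n_T, \dot\chi_T$ is $0$ or $\mu_T$. With $r_T(s) := (\exp(\mu_Ts) - 1)/\mu_T$ we get
$$\hat x^i_T + r_T(s)v^i_T = \hat x^i_T\exp(s\dot\xi^i_T), \qquad l(\hat u_T + r_T(s)w_T) = l(\hat u_T)\exp(s\dot\chi_T).$$
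Since (\ref{eq21}) is linear, these points form a process.
\end{proof}

\section{Restrictions on the second differential of the vector field}
In this section $f_t = f$ for all $t$, where $f$ is real analytic, $D_1f$ is invertible everywhere, and $f$ has property (G$_0$).

A {\it system of pulses} along a process $\underline{\hat z}$ consists of distinct dates $t_0, \dots, t_n$ and nonzero vectors $w_0, \dots, w_n \in \R^d$ such that the vectors $b_i := \Phi_{t_i}^{-1}B_{t_i}w_i$ span $\R^n$. For small ${\bf s} \in \R^{n+1}$, let $\underline z[{\bf s}]$ be the process which starts at $\hat x_0$, with the control $\hat u_{t_i} + s_iw_i$ at date $t_i$ and the control $\hat u_t$ at the other dates.

For $h \geq \max_i t_i$, the differential of ${\bf s} \mapsto x_{h+1}[{\bf s}]$ at $0$ is the surjection ${\bf s} \mapsto \Phi_h\sum_i s_ib_i$. So the equation $x_{h+1}[{\bf s}] = \hat x_{h+1}$ defines a regular curve through $0$, whose germ does not depend on $h$. Its tangent vector $\theta$ satisfies $\sum_i \theta_ib_i = 0$. We call the corresponding curve of processes $s \mapsto \underline z(s)$ the {\it return curve}. Its derivative at $0$ is the variation generated by the $\theta_iw_i$.

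\begin{lemma}\label{lem41}
For every return curve and every date $T$, the following assertions hold, where $\zeta := z_T'(0)$.
\begin{itemize}
\item[(a)] $z_T'(0) \wedge z_T''(0) = 0$.
\item[(b)] $D^2f(\hat z_T)(\zeta,\zeta) \wedge Df(\hat z_T)\zeta = 0$.
\item[(c)] If $T = \max_i t_i$, then $Df(\hat z_T)\zeta = 0$ and $D^2f(\hat z_T)(\zeta,\zeta) = 0$.
\end{itemize}
\end{lemma}
\begin{proof}
The assertions do not depend on the parametrization. We renumber the pulses so that $\theta_0 \neq 0$, and we take $s = s_0$. Then $b_1, \dots, b_n$ is a basis.

Suppose that (a) fails. Then there are affine functions $\xi$ and $\eta$ on $\R^{n+d}$ such that $\xi(z_T(s)) = s + o(s)$ and $\eta(z_T(s)) = s^2 + o(s^2)$. We use the classical function
$$\psi := \frac{\xi^3\eta}{\xi^4 + \eta^2}, \qquad \psi := 0 \text{ where } \xi = \eta = 0.$$
It is continuous and G\^ateaux differentiable everywhere, $D_G\psi(\hat z_T) = 0$, and $\psi(z_T(s)) = s/2 + o(s)$.

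Fix $h \geq \max\{T, t_0, \dots, t_n\}$. For $t > h$, since $A_t$ is invertible, there are $\varepsilon_t, m_t > 0$ such that $\Vert f(x,\hat u_t) - \hat x_{t+1} \Vert \geq m_t\Vert x - \hat x_t \Vert$ when $\Vert x - \hat x_t \Vert \leq \varepsilon_t$. Choose numbers $K_t$ such that $K_t\varepsilon_t^2 \geq 1$ and $K_{t+1}m_t^2 \geq K_t$. For a small $\varepsilon > 0$ we take $\sigma := \hat x_0$,
$$U_{t_0} := \hat u_{t_0} + [0,\varepsilon]w_0, \qquad U_{t_i} := \hat u_{t_i} + [-\varepsilon,\varepsilon]w_i \quad (1 \leq i \leq n),$$
and $U_t := \{\hat u_t\}$ at the other dates. The criterion is the sum of the following terms:
\begin{itemize}
\item at date $t_0$, an affine function of $u$ whose value at $\hat u_{t_0} + s_0w_0$ is $s_0$;
\item at date $T$, the function $-4\psi$;
\item at each date $t > h$, the function $-K_t\Vert x - \hat x_t \Vert^2$.
\end{itemize}
All of them vanish along $\underline{\hat z}$.

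Every admissible process has the form $\underline z[{\bf s}]$, and for small $\varepsilon$ its payoff up to date $h$ is at most $1$. If $x_{h+1} = \hat x_{h+1}$, the process lies on the return curve and its total payoff is $-s_0 + o(s_0) \leq 0$. If $x_{h+1} \neq \hat x_{h+1}$, then either one of the penalties $K_t\Vert x_t - \hat x_t \Vert^2$ exceeds $1$, or these penalties are positive and nondecreasing. In all cases the partial sums of the payoff are eventually nonpositive. So $\underline{\hat z}$ solves the three problems.

Let $(\lambda_0,(p_t))$ be given by (G$_0$). The variation $\underline z'(0)$ is feasible. For it, the left side of (\ref{eq23}) is $\lambda_0$, and the right side is nonpositive by (WM). Hence $\lambda_0 = 0$ and $p_{t+1} = p_1\Phi_t^{-1}$. Now (WM) at date $t_i$ gives $p_1b_i = 0$ for $1 \leq i \leq n$, so $p_1 = 0$. This contradicts (NN) and proves (a).

Assertions (b) and (c) are trivial when $\zeta = 0$. Otherwise $z_T''(0) = \mu\zeta$ for some $\mu$, and
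$$x_{T+1}'(0) = Df(\hat z_T)\zeta, \qquad x_{T+1}''(0) = \mu Df(\hat z_T)\zeta + D^2f(\hat z_T)(\zeta,\zeta).$$
These vectors are parallel by (a) at date $T+1$, which gives (b). They vanish when $T = \max_i t_i$, which gives (c).
\end{proof}

In the rest of this section $n \geq 2$. Let ${\mathcal R}(z)$ be the space of the quadratic mappings $\zeta \mapsto \ell(\zeta)Df(z)\zeta$, where $\ell$ is a linear form. It has dimension $n+d$ and depends continuously on $z$. We call $z$ {\it curved} when $\zeta \mapsto D^2f(z)(\zeta,\zeta)$ does not belong to ${\mathcal R}(z)$. In that case $Q_z$ denotes the component of this mapping orthogonal to ${\mathcal R}(z)$, for a fixed inner product, divided by its norm. At a curved point, assertions (b) and (c) of Lemma \ref{lem41} hold with $Q_z$ in place of $D^2f(z)$, since they are linear conditions which the elements of ${\mathcal R}(z)$ satisfy.

The next lemma is a differential form of the fundamental theorem of projective geometry.

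\begin{lemma}\label{lem42}
If some open ball contains no curved point, then $f$ is linear-fractional.
\end{lemma}
\begin{proof}
After translations in the source and in the target, the ball is centered at $0$ and $f(0) = 0$. The mapping $M := Df(0)$ is surjective. On the ball, $D^2f(z)(\zeta,\zeta) = \ell_z(\zeta)Df(z)\zeta$, where $\ell_z$ depends continuously on $z$. So $y(s) := f(sz)$ satisfies $y'' = \ell_{sz}(z)y'$ and $y'(0) = Mz$. Integrating, we get $\rho(z)f(z) = Mz$ with a positive continuous function $\rho$. This identity shows that $\rho$ is $C^2$ outside $\ker M$.

Denote by primes the derivatives in a direction $\zeta$ at a point $z \notin \ker M$. We have $\rho'f + \rho f' = M\zeta$ and $\rho''f + 2\rho'f' + \rho f'' = 0$. Since $f'' \wedge f' = 0$, we obtain
$$0 = \rho''\, f \wedge f' = \rho''\rho^{-2}\, Mz \wedge M\zeta.$$
As $Mz \wedge M\zeta \neq 0$ for a dense set of $\zeta$, we have $D^2\rho(z) = 0$. The subspace $\ker M$ has codimension at least $2$, so its complement in the ball is connected and dense. Hence $\rho$ is affine.

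By analyticity, $\rho(z)f(z) = Mz$ on the whole domain. If $\rho$ had a zero there, $M$ would vanish on an open piece of an affine hyperplane, which is impossible since its rank is at least $2$.
\end{proof}

We now fix a steady state $\bar z = (\bar x,\bar u)$ with an indecomposable linearization $(A,B)$. The key point of the next lemma is that a pulse can be moved from the past to the future of a given date, so that all the partial sums of a circuit can be tested.

\begin{lemma}\label{lem43}
Let $z_j \to \bar z$ be curved points such that $Q_{z_j} \to Q_\infty$. Then $Q(y,w) := Q_\infty(A^{-1}y,w)$ has the following properties.
\begin{itemize}
\item[(Q0)] $Q$ is not of the form $\ell(y,w)(y + Bw)$ with $\ell$ linear.
\item[(Q1)] $Q(a_I,0) \wedge a_I = 0$ for every circuit $(a_i)$ in $\B$ and every set $I$ of indices.
\item[(Q2)] $Q(a_I,w) \wedge (a_I + Bw) = 0$ for every circuit $(Bw,a_1,\dots,a_k)$ in $\B$ and every $I \subset \{1,\dots,k\}$.
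\item[(Q3)] $Q(-Bw,w) = 0$ for every $w \in \R^d$.
\end{itemize}
\end{lemma}
\begin{proof}
The limit $Q_\infty$ has norm $1$ and is orthogonal to ${\mathcal R}(\bar z)$, which gives (Q0).

Take distinct integers $k_0, \dots, k_n$ and nonzero vectors $w_0, \dots, w_n$. Set $a_i := A^{k_i}Bw_i$, and let $\theta_i$ be the signed maximal minors of $(a_0,\dots,a_n)$, so that $\sum_i \theta_ia_i = 0$. We claim that
\begin{equation}\label{eq41}
Q(y,w) \wedge (y + Bw) = 0 \quad \text{for} \quad y := \sum_{i \in I}\theta_ia_i, \quad w := \sum_{i \in I_0}\theta_iw_i,
\end{equation}
where $I := \{ i : k_i > 0 \}$ and $I_0 := \{ i : k_i = 0 \}$. If the $a_i$ do not span $\R^n$, then $\theta = 0$ and this is trivial. Otherwise fix $T \geq \max_i \vert k_i \vert$. Since $f(\cdot,\bar u)$ is locally invertible at $\bar x$, every $z$ near $\bar z$ is the value at date $T$ of a process which depends continuously on $z$ and has the control $\bar u$ at all other dates. Along this process, the pairs $(T - k_i,w_i)$ form a system of pulses. The vector $z_T'(0)$ can be chosen continuous in $z$, with the value $(A^{-1}y,w)$ at $\bar z$. We apply Lemma \ref{lem41}(b) at $z_j$ and pass to the limit to obtain (\ref{eq41}).

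The same argument with Lemma \ref{lem41}(c), with $k_0 = 0$ and with the first basis of (\ref{eq22}), gives (Q3).

Now fix the $w_i$ and two disjoint sets $I$ and $I_0$, where $I_0$ is empty or is $\{0\}$. The left side of (\ref{eq41}) is a polynomial in the vectors $a_i$, $i \notin I_0$. It vanishes when the corresponding $k_i$ are distinct, positive for $i \in I$ and negative for $i \notin I$. Applying Lemma \ref{lem22} to one exponent after another, we see that it vanishes for all integers $k_i$, $i \notin I_0$.

Finally, any circuit in $\B$ can be completed by elements of $\B$ into a spanning family of $n+1$ vectors. For this family, $\theta$ is a nonzero multiple of $(1,\dots,1,0,\dots,0)$. The choice $I_0 = \emptyset$ gives (Q1), and $I_0 = \{0\}$ gives (Q2).
\end{proof}

\begin{lemma}\label{lem44}
Suppose that a quadratic mapping $Q$ satisfies (Q0)--(Q3), and set $q := Q(\cdot,0)$. Then the following assertions hold.
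\begin{itemize}
\item[(a)] There are a circuit $(a_0,\dots,a_n)$ and a number $\gamma \neq 0$ such that ${\rm Im}\,B = \R a_1$ and $Aa_i = \gamma a_{i+1}$, with indices modulo $n+1$.
\item[(b)] For every $a \in \B$, the differential at $a$ of $y \mapsto q(y) \wedge y$ has kernel $\R a$.
\end{itemize}
\end{lemma}
\begin{proof}
{\it Step 1: $q$ is not of the form $\ell(y)y$.} Suppose that it is. Subtracting $\ell(y)(y + Bw)$ from $Q$, we may assume that $Q(y,w) = S_wy + Q(0,w)$, where the matrix $S_w$ is linear in $w$. Fix $w$ such that $b := Bw \neq 0$. By (Q2) with $I = \emptyset$, we have $Q(0,w) = \tau b$ for some $\tau$. With $S := S_w - \tau\,{\rm Id}$, we get $Q(y,w) = Sy + \tau(y + b)$, and (Q3) gives $Sb = 0$.

Let $a \in \B$ be not parallel to $b$. By Lemma \ref{lem21} there is a circuit $(b,a_1,\dots,a_k)$ in $\B$, with $k \geq 2$, which contains a multiple of $a$. By (Q2), $Sa_i = \mu_i(a_i + b)$ for some numbers $\mu_i$. Summing, we obtain
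$$\sum_i \mu_ia_i + \Big(\sum_i \mu_i\Big)b = -Sb = 0.$$
So every $\mu_i$ is equal to $\sum_j \mu_j$, and they all vanish because $k \geq 2$. Hence $S$ vanishes on $\B$, and $S = 0$. Thus $Q(y,w) = \frac1n({\rm tr}\,S_w)(y + Bw)$ when $Bw \neq 0$, and by continuity for all $w$. This contradicts (Q0).
\vskip1mm
{\it Step 2: the invariant of a circuit.} Call $a \neq 0$ an {\it eigenvector} when $q(a) = \nu(a)a$ for some number $\nu(a)$. Note that $\nu(ra) = r\nu(a)$. By (Q1), all the nonzero partial sums of circuits in $\B$ are eigenvectors; in particular so are the elements of $\B$. When $a$ and $b$ are independent and $a$, $b$, $a+b$ are eigenvectors, set $\kappa(a,b) := \nu(a) + \nu(b) - \nu(a+b)$. The polar form of $q$ then satisfies
\begin{equation}\label{eq42}
2q(a,b) = (\nu(b) - \kappa(a,b))\,a + (\nu(a) - \kappa(a,b))\,b.
\end{equation}

Let $a,b,c$ be three members of a circuit $(a_0,\dots,a_k)$ in $\B$, with $k \geq 2$. If $k = 2$, then $\kappa(a,b) = \nu(a) + \nu(b) + \nu(c)$. If $k \geq 3$, then $a,b,c$ are independent, and by (\ref{eq42}) the coefficient of $a$ in $q(a+b+c)$ is
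$$\nu(a) + \nu(b) + \nu(c) - \kappa(a,b) - \kappa(a,c).$$
It must be equal to the similar coefficients of $b$ and of $c$. In both cases $\kappa(a,b) = \kappa(a,c) = \kappa(b,c)$. So all the pairs in the circuit give the same number $\kappa$, which we call its {\it invariant}. By (\ref{eq42}), for $y = \sum_{i=1}^k y^ia_i$,
\begin{equation}\label{eq43}
q(y) = \Big(\sum_{i=1}^k (\nu(a_i) - \kappa)y^i\Big)\,y + \kappa\sum_{i=1}^k (y^i)^2a_i.
\end{equation}
If $\kappa \neq 0$, the eigenvectors in the span of the circuit are therefore exactly the nonzero multiples of its partial sums.
\vskip1mm
{\it Step 3: some circuit with a nonzero invariant spans $\R^n$.} If all the invariants were zero, Lemma \ref{lem21} and (\ref{eq42}) would give $2q(a,b) = \nu(b)a + \nu(a)b$ for all $a,b$ in a basis taken from $\B$. This would contradict Step 1. So let $(a_0,\dots,a_k)$ be a longest circuit in $\B$ with an invariant $\kappa \neq 0$, let $E$ be its span, and suppose that $E \neq \R^n$.

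Some circuit in $\B$ has members both inside and outside $E$. Those outside $E$ are independent, and they are dependent modulo $E$. Taking a minimal subfamily which is dependent modulo $E$, and rescaling, we get independent $c_1, \dots, c_r \in \B \setminus E$ whose classes form a circuit in $\R^n/E$. Then $r \geq 2$ and $v := \sum_j c_j \in E \setminus \{0\}$.

The $c_j$, together with any independent family in $\B \cap E$ whose sum is $-v$, form a circuit. Such a family exists, so $v$ is an eigenvector. By Step 2, after multiplying all the $c_j$ by one number, we have $v = -a_I = a_J$, where $I$ and $J$ are nonempty and partition $\{0,\dots,k\}$. We thus have two circuits
$$\big(c_1,\dots,c_r,(a_i)_{i \in I}\big), \qquad \big(-c_1,\dots,-c_r,(a_i)_{i \in J}\big).$$
Their invariants are opposite, since $\kappa(-c_1,-c_2) = -\kappa(c_1,c_2)$. If $I$ and $J$ both have at least two elements, both invariants are equal to $\kappa$, which is absurd. So one of these sets has $k$ elements. The corresponding circuit has the invariant $\kappa$ and has $k + r > k+1$ members. This contradicts our choice, and so $k = n$.
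\vskip1mm
{\it Step 4: conclusion.} The lines spanned by eigenvectors form a finite set ${\mathcal E}$, namely the lines spanned by the nonzero $a_I$. Equivalently, $\sum_{i=0}^n \tau_ia_i$ is an eigenvector if and only if the $\tau_i$ take exactly two values. Since the elements of $\B$ are eigenvectors, $B$ has rank $1$. Since $(Aa_i)$ is a circuit in $\B$, the matrix $A$ permutes ${\mathcal E}$.

We claim that the lines $\R a_i$ are exactly those $\Delta \in {\mathcal E}$ such that, for every other $\Delta' \in {\mathcal E}$, the plane $\Delta + \Delta'$ contains a third element of ${\mathcal E}$. If $\Delta = \R a_i$, we can write $\Delta' = \R a_J$ with $i \notin J$, and $a_i + a_J$ spans a third line. If $\Delta = \R a_I$, where $I$ and its complement both have at least two elements, take $J = \{i,j\}$ with $i \in I$ and $j \notin I$. For $\alpha\beta \neq 0$, the coefficients of $\alpha a_I + \beta a_J$ take the values $0$, $\alpha$, $\beta$, $\alpha + \beta$, of which at least three are distinct. This proves the claim.

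Consequently $A$ permutes the lines $\R a_i$. They all belong to the orbit of the line ${\rm Im}\,B$, so they form this orbit. After renumbering, ${\rm Im}\,B = \R a_1$ and $Aa_i = \gamma_ia_{i+1}$. The relation $\sum_i Aa_i = 0$ shows that the $\gamma_i$ are equal, which proves (a).

Every element of $\B$ is now a multiple of some $a_i$. In (\ref{eq43}), any member of the circuit can play the role of the omitted vector $a_0$, so we may assume that $i \neq 0$. The differential at $a_i$ of $y \mapsto q(y) \wedge y$ is then $y \mapsto \kappa\, a_i \wedge y$, which proves (b).
\end{proof}

\begin{lemma}\label{lem45}
If $f$ has a steady state with an indecomposable linearization and is not linear-fractional, then it is a power field.
\end{lemma}
\begin{proof}
By Lemma \ref{lem42} the curved points are dense. Since the $Q_z$ have norm $1$, Lemmas \ref{lem43} and \ref{lem44} apply to a subsequence of any sequence of curved points which tends to $\bar z$. Let $a_i$ and $\gamma$ be as in Lemma \ref{lem44}(a), and choose $\bar w$ such that $B\bar w = a_1$. In the first three steps we work near $\bar z$.
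\vskip1mm
{\it Step 1: invariant fields of lines.} The mappings $g_u := f(\cdot,u)$ are local diffeomorphisms. We define vector fields near $\bar x$ by
$$Y_{u,w}(x) := D_2f(g_u^{-1}(x),u)w, \qquad Y_1 := Y_{\bar u,\bar w}, \qquad Y_{i+1} := \gamma^{-1}(g_{\bar u})_*Y_i \quad (1 \leq i \leq n),$$
where the star denotes the push-forward. With indices modulo $n+1$, we have $Y_i(\bar x) = a_i$. We claim that, for all $i$ and $w$,
\begin{equation}\label{eq44}
(g_u)_*Y_i \wedge Y_{i+1} = 0, \qquad Y_{u,w} \wedge Y_1 = 0.
\end{equation}
By linearity it suffices to let $w$ run through a basis of $\R^d$ chosen outside $\ker B$. Let $(Y,\tilde Y)$ be one of the finitely many resulting pairs, viewed as functions of $(x,u)$. Their values at $\bar z$ are parallel elements of $\B$.

Up to a constant factor, $Y(x,u)$ is the change of state, at some date $T$, caused to first order by a single earlier pulse along a process with $x_T = x$. We continue this process with a control $u'$ near $\bar u$ at date $T$, and with $\bar u$ afterwards. We add $n$ pulses after date $T$, given by the second basis of (\ref{eq22}). Lemma \ref{lem41}(b) then applies at the point $(x,u')$ with $\zeta = (Y(x,u),0)$. The same holds for $\tilde Y$.

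Suppose that $Y \wedge \tilde Y \neq 0$ at points $(x_j,u_j) \to \bar z$. Moving $x_j$ slightly, we can find $u_j' \to \bar u$ such that $z_j := (x_j,u_j')$ is curved, and we may assume that $Q_{z_j}$ converges. The mappings $q_j(y) := Q_{z_j}(D_1f(z_j)^{-1}y,0)$ converge to a mapping $q$ as in Lemma \ref{lem44}. The cubic mapping $y \mapsto q_j(y) \wedge y$ vanishes on the two distinct lines spanned by $D_1f(z_j)Y(x_j,u_j)$ and $D_1f(z_j)\tilde Y(x_j,u_j)$. These lines converge to one line $\R a$, with $a \in \B$.

Let $y_j$ and $\tilde y_j$ be their intersections with an affine hyperplane which contains $a$ but not $0$. A limit point of $(\tilde y_j - y_j)/\Vert \tilde y_j - y_j \Vert$ is not parallel to $a$, and it lies in the kernel of the differential at $a$ of $y \mapsto q(y) \wedge y$. This contradicts Lemma \ref{lem44}(b) and proves (\ref{eq44}).
\vskip1mm
{\it Step 2: linearization.} By (\ref{eq44}), $g_{\bar u + s\bar w} \circ g_{\bar u}^{-1}$ preserves each field of lines $\R Y_i$. Differentiating at $s = 0$, we see that the Lie bracket with $Y_1$ maps the sections of $\R Y_i$ to sections of $\R Y_i$. Since $g_{\bar u}$ permutes these fields of lines, the same holds for the bracket with each $Y_j$. Therefore $[Y_i,Y_j] \in \R Y_i \cap \R Y_j = \{0\}$ for $i \neq j$.

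So there is an analytic chart $x = \Xi(\xi)$, with $\Xi(0) = \bar x$, in which $Y_i = e_i$ for $1 \leq i \leq n$. The field $Y_0$ commutes with these, so it is constant and equal to $e_0$. In this chart the differential of $g_u$ maps each $e_i$ to a multiple of $e_{i+1}$. Hence it has the form $\mu(\xi,u)C$. The symmetry of the second derivatives shows that $\mu$ does not depend on $\xi$. By (\ref{eq44}), the derivatives of $g_u$ with respect to $u$ take their values in $\R e_1$. As $C$ has rank $n \geq 2$, $\mu$ does not depend on $u$ either. Thus $g_u$ reads
\begin{equation}\label{eq45}
\xi \mapsto \gamma C(\xi + \chi(u)e_0),
\end{equation}
where $\chi$ is analytic, $\chi(\bar u) = 0$ and $D\chi(\bar u)\bar w \neq 0$.
\vskip1mm
{\it Step 3: determination of $\Xi$ and $\chi$.} Let $I \subset \{1,\dots,n\}$ be nonempty, and let $(\xi,u,w)$ be near $(0,\bar u,\bar w)$. Consider the process which passes through $(\Xi(\xi),u)$ at date $T = n$ and has the control $\bar u$ at the other dates. We place the pulse $w$ at date $T$. For $1 \leq i \leq n$ we place the pulse $\bar w$ at date $T - k_i$, where $k_i := i$ if $i \in I$ and $k_i := i - n - 1$ otherwise.

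Let $\delta_0, \dots, \delta_n$ be the resulting changes of $\chi$. By (\ref{eq45}), the perturbed process returns to the given one exactly when $\delta_0e_0 + \sum_{i=1}^n \gamma^{k_i}\delta_ie_i = 0$, that is, when $\gamma^{k_i}\delta_i = \delta_0$ for all $i$. So the return curve satisfies
$$z_T(s) = \Big( \Xi\big(\xi + (\chi(u + sw) - \chi(u))e_I\big),\ u + sw \Big).$$
Its second component is affine and nonconstant, so Lemma \ref{lem41}(a) gives $z_T''(0) = 0$. This means that
$$D^2\Xi(\xi)(e_I,e_I) = \omega\, D\Xi(\xi)e_I, \qquad \omega := -\frac{D^2\chi(u)(w,w)}{(D\chi(u)w)^2}.$$
Since $\xi$ and $(u,w)$ vary independently, $\omega$ is a constant. Taking sets $I$ with one and with two elements, we get
$$\partial_i^2\Xi = \omega\,\partial_i\Xi, \qquad \partial_i\partial_j\Xi = 0 \quad (i \neq j), \qquad D^2\chi + \omega\, D\chi \otimes D\chi = 0.$$
If $\omega = 0$, then $\Xi$ and $\chi$ are affine, and so is $f$, which is excluded. Hence $\omega \neq 0$, the function $l := \exp(\omega\chi)$ is affine and nonconstant, and
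$$\Xi(\xi) = \bar x + \omega^{-1}\sum_{i=1}^n (\exp(\omega\xi^i) - 1)\,a_i.$$
Thus $L(\Xi(\xi)) := (\exp(\omega\xi^i))_{1 \leq i \leq n}$ defines an affine bijection $L$. Comparing (\ref{eq45}) with (\ref{eq21}), we obtain $L(f(x,u)) = F_\gamma(L(x),l(u))$ near $\bar z$. We have $\gamma \neq 1$, since otherwise there would be no curved point near $\bar z$.
\vskip1mm
{\it Step 4: extension.} We may suppose that $L$ is the identity. Let $X'$ and $\Omega'$ be the components of $X \cap (0,+\infty)^n$ and of $\Omega \cap \{ l > 0 \}$ which contain $\bar x$ and $\bar u$. By analyticity the formula holds on $X' \times \Omega'$.

Suppose that $X' \neq X$. Since $X$ is connected, it contains a ball centered on the boundary of the orthant whose intersection with the open orthant lies in $X'$. In this ball we let exactly one coordinate $x^i$ tend to $0$. If $i < n$, then $\partial f/\partial x^i$ is proportional to $(x^i)^{\gamma-1}$, and it tends to $0$ or to infinity. If $i = n$, the same happens to $\partial f/\partial x^n$ unless $\gamma = -1$, in which case $\partial f/\partial x^1$ tends to $0$. This is impossible, because $D_1f$ is continuous and invertible. So $X' = X$.

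If $\Omega' \neq \Omega$, we can let $u \in \Omega'$ tend to a point of $\Omega$ where $l$ vanishes. The first coordinate of $f(\bar x,u)$ then tends to $0$ or to infinity. This is impossible, because $f$ is continuous with values in $X \subset (0,+\infty)^n$.
\end{proof}

\section{Classification of the vector fields}

\begin{theorem}\label{th51}
Let $n \geq 2$, let $X \subset \R^n$ and $\Omega \subset \R^d$ be open and connected, and let $f : X \times \Omega \to X$. Consider the following conditions.
\begin{itemize}
\item[(i)] $f$ is real analytic.
\item[(ii)] $D_1f(z)$ is invertible for all $z \in X \times \Omega$.
\item[(iii)] $D_2f(z)$ is surjective for at least one $z$.
\item[(iv)] $f$ has a steady state whose linearization is indecomposable.
\end{itemize}
Under (i), (ii) and one of (iii), (iv), the following assertions are equivalent.
\begin{itemize}
\item[(a)] $f$ has property (G).
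\item[(b)] $f$ has property (G$_0$).
\item[(c)] $f$ is linear-fractional or is a power field.
\end{itemize}
The power fields do not occur under (iii).
\end{theorem}
\begin{proof}
Theorem \ref{th34} shows that (c) implies (a), and (a) clearly implies (b). Under (iv), (b) implies (c) by Lemma \ref{lem45}. It remains to show that (b) and (iii) force $f$ to be linear-fractional.

By analyticity, $D_2f$ is surjective on a dense open set $O$. For $0 \leq t \leq n$, the mapping $(x_0,u_0,\dots,u_n) \mapsto z_t$ is a submersion by (ii). So there is a nonempty open set of points $z$ which can be written $z = \hat z_1$ for a process with $\hat z_0, \dots, \hat z_n \in O$. Fix such a point and such a process.

Let $\zeta = (v,w)$ be such that $v$ and $A_1^{-1}B_1w$ are independent. We place pulses at the dates $0, \dots, n$. We take $w_1 := w$. By surjectivity we can choose the other pulses so that $b_0 = v$, $b_2 = -b_0 - b_1$, and $b_0, b_1, b_3, \dots, b_n$ is a basis. Then $z_1'(0)$ is a nonzero multiple of $\zeta$, and Lemma \ref{lem41}(b) gives $D^2f(z)(\zeta,\zeta) \wedge Df(z)\zeta = 0$. By density this holds for all $\zeta$.

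Let $H^i$ and $M^i$ be the coordinates of $D^2f(z)(\zeta,\zeta)$ and of $Df(z)\zeta$, viewed as polynomials in $\zeta$. We have $H^iM^j = H^jM^i$, and $M^1$, $M^2$ are independent linear forms. So $H^1 = \ell M^1$ for a linear form $\ell$, and then $H^i = \ell M^i$ for all $i$. Thus $z$ is not curved, and Lemma \ref{lem42} concludes the proof.
\end{proof}

\begin{theorem}\label{th52}
Let $n = 1$, let $X$ and $\Omega$ be open and connected, and let $f$ satisfy (i) and (ii) of Theorem \ref{th51}. Then each of the properties (G) and (G$_0$) holds if and only if $f$ has flat level sets.
\end{theorem}
\begin{proof}
By Theorem \ref{th34}, it suffices to show that (G$_0$) implies flatness. If $D_2f \equiv 0$, the level sets are locally hyperplanes on which $x$ is constant. Otherwise there is a nonempty open set of points $z$ which can be written $z = \hat z_1$ for a process with $B_0 \neq 0$. Lemma \ref{lem41}(c), with pulses at the dates $0$ and $1$, gives $D^2f(z)(\zeta,\zeta) = 0$ for $\zeta = (-D_1f(z)^{-1}D_2f(z)w,w)$ and all $w$. By analyticity this holds for all $z$.

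Locally a level set is a graph $x = \varphi(u)$. Differentiating $f(\varphi(u),u)$ twice, we obtain $D_1f \cdot D^2\varphi(w,w) = -D^2f(\zeta,\zeta) = 0$. So $\varphi$ is affine.
\end{proof}

For instance, let $G$ be an analytic production function with $G' > 0$ which is not affine, and let $u$ be the consumption. On any domain $X \times \Omega$ which is mapped into $X$, the equation $x_{t+1} = G(x_t - u_t)$ has property (G), while $x_{t+1} = G(x_t) - u_t$ does not.

\begin{remark}
Suppose that (ii) and (iv) hold, and that $\B$ is not contained in $n+1$ lines. Then Lemmas \ref{lem43} and \ref{lem44} exclude curved points near the steady state. Their proofs, the proof of Lemma \ref{lem41} and the local part of Lemma \ref{lem42} use only two continuous derivatives. So in this case a $C^2$ field with property (G$_0$) is linear-fractional near the steady state.
\end{remark}

\begin{remark}
In (iv), indecomposability cannot be replaced by controllability. On $\R^n \times \R$, the field $f(x,u) := (x^2,\dots,x^n,\sinh(x^1 + u))$ satisfies (i) and (ii), and its linearization at the origin is controllable. It is neither linear-fractional nor a power field. Along any process the vectors $b_t$ lie on the coordinate axes. So an elementary variation changes the control at two dates and moves one coordinate of the state at a time. It is straight by the argument used under (iv) in Theorem \ref{th34}, and $f$ has property (G).
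\end{remark}

\begin{remark}
Our necessary conditions use sets of controls which depend on time and may have empty interior. If only problems without constraints are considered, the class of fields is larger, and we do not determine it. For example, let $f(x,u) := (\sinh(x^i + u^i))_{1 \leq i \leq n}$ on $\R^n \times \R^n$, with $n \geq 2$. When $U_t = \R^n$, every variation is a sum of straight variations of the scalar factors, so the principle holds by Lemma \ref{lem32}. By Theorem \ref{th51}, $f$ does not have property (G).
\end{remark}

\end{document}
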